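\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\lse}{lse}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Minimax Optimal Generalized Mean Backups\\ in Monte-Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte-Carlo Tree Search (MCTS) turns noisy rewards into a value estimate through a backup operator. Averaging underestimates, maximizing overestimates, and the power mean has been proposed as a compromise. We ask whether this compromise is the best possible and how its exponent should be chosen, for trees with Gaussian rewards, known transitions and prescribed visit counts. Let $w$ be the expected output of the maximum backup when all true rewards are zero. We give a node-by-node choice of exponent and weights for which the worst-case error of the power mean backup is $w/2$, half that of the maximum backup. Our main result is that no estimator of any kind does better. Both statements hold up to $o(\sqrt{\log K})$ times the noise level, on every tree with bounded depth, at most $K$ actions per node and $\exp(K^{o(1)})$ nodes, whatever its shape, transition probabilities and visit counts. The condition on the size is sharp: on a two-level tree with $\exp(K^\rho)$ nodes, the optimal error is $(\sqrt{1-\rho}-\sqrt\rho+o(1))\,w/2$ for $0<\rho\le 1/5$.
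\end{abstract}

\section{Introduction}
Every Monte-Carlo Tree Search (MCTS) algorithm has to combine the estimates of the actions at a node into one value. UCT~\cite{kocsis} averages them, so poor actions pull the value down. Taking their maximum instead selects favorable noise and pushes the value up~\cite{coulom,smith}. Dam et al.~\cite{dam20} proposed the power mean, whose exponent $p$ moves it from the average to the maximum, and found in experiments that an intermediate exponent often beats both. They tuned $p$ by trial, and left open a principled choice of $p$ and the statistical analysis of the estimator.

Behind their proposal is a more basic question. Given a search tree and its samples, how accurately can the root value be estimated by \emph{any} method, and does a generalized mean reach that accuracy? There is a good reason to expect that it does not. Chance nodes average out variance but not bias. An unrestricted estimator can therefore use very noisy, nearly unbiased estimates below a chance node, and such estimators are known to beat plug-in rules in related problems~\cite{lepski,cailow}. A mean, which stays between the smallest and the largest action value, cannot do this.

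In this paper, we show that the power mean is nevertheless optimal, including the leading constant, when the number $K$ of actions is large. The answer is governed by the \emph{width} $w$ of the tree, the expected value that the maximum backup reports on pure noise. Our contribution is threefold:
\begin{enumerate}
\item We give a rule for the exponent and the weights at each node. On every tree, the resulting power mean backup has worst-case error at most $w/2$ plus a remainder of order $\log\log K$. The maximum backup has error at least $w$, and $w$ is typically of order $\sqrt{\log K}$ (Theorem~\ref{t:upper}).
\item We prove the matching lower bound for all estimators. It holds for each individual tree of bounded depth with $\exp(K^{o(1)})$ nodes, however much averaging its chance nodes provide (Theorem~\ref{t:main}).
\item We show that this range of sizes cannot be enlarged, and we find the exact optimal constant in a range beyond it (Theorem~\ref{t:phase}).
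\end{enumerate}
These results isolate the backup step. The visit counts are arbitrary, but they do not depend on the sampled rewards, and we make no claim about adaptive selection.

We first review related work and set up the model. We then define the backup, state the results, and work through two examples. The remaining proofs are in the appendix.

\section{Related Work}
Shah et al.~\cite{shah} analyzed average backups with a polynomial exploration bonus. Dam, Maillard and Kaufmann~\cite{dam24} proved an $O(n^{-1/2})$ rate for power mean backups after $n$ simulations, and the method has since been extended to continuous spaces~\cite{dam26} and to graphs~\cite{tran}. The rate in~\cite{dam24} is the same as for $p=1$, so it does not single out an exponent or compare the power mean with other estimators. Softmax backups are used in~\cite{fox,xiao}, and Fox et al.~\cite{fox} use the temperature to offset overestimation.

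At a single node, the problem is to estimate the largest of several means. No unbiased estimator exists~\cite{blumenthal}. The maximum, cross-validation and weighted estimators are studied in~\cite{hasselt,deramo,viakhirev}. For one node with equal variances, the constant $1/2$ follows from the classical detection threshold for one elevated Gaussian mean. Detection of a planted path or set~\cite{arias,addario} gives similar bounds for certain deterministic trees. These arguments compare a planted signal with pure noise, and they fail below a wide chance node, where the many copies of the signal become detectable together. To our knowledge, no sharp bound was known for general trees with chance nodes.

Our proofs borrow several ideas. Moment matching and polynomial estimators come from~\cite{lepski,cailow}. The use of Markov's inequality and Chebyshev polynomials follows the analysis of the OR function~\cite{nisan}; see~\cite{polyanskiy} for a related problem with noisy bits. We also use color coding~\cite{alon}, spread measures~\cite{frankston} and their connection with planting~\cite{mossel}, and exceedance tests for sparse mixtures~\cite{donoho}. Lemma~\ref{l:freeze} extends the freezing phenomenon of the random energy model~\cite{derrida} to non-identical convex functions of Gaussian vectors.

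\section{Background}
This section defines the trees, the error criterion and the power mean. Throughout, $K\ge3$,
\[
\beta=\sqrt{2\log K},
\]
and $C$ denotes absolute constants. Products of vectors are coordinatewise, and $\|\cdot\|_1$ is the total variation norm of a signed measure.

\subsection{Search Trees}
A search tree has $N$ nodes. Each node $s$ has between $1$ and $K$ actions. Each edge $e=(s,a)$ has an unknown mean reward $\theta_e\in\R$ and a possibly empty set of children $s'$, with known coefficients $P(s'|s,a)>0$. These are transition probabilities, possibly multiplied by a discount. The \emph{height} $h_s$ is the largest number of nodes on a downward path from $s$, and the root has height at most $H$. For a reward vector $x$, define
\[
Q_{sa}(x)=x_{sa}+\sum_{s'}P(s'|s,a)V_{s'}(x),\qquad V_s(x)=\max_aQ_{sa}(x).
\]
Equivalently, $V_s(x)$ is the best expected reward of a \emph{strategy}, which chooses one action at every node it reaches. We omit the subscript at the root.

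We observe $X=\theta+\sigma Z$, where $Z$ is a standard Gaussian vector and the noise levels $\sigma_e>0$ are known. For instance, $n_e$ visits with unit reward variance give $\sigma_e=n_e^{-1/2}$.

\subsection{Error and Width}
The error of an estimator $g$ and the optimal error on the given tree are
\[
R(g)=\sup_\theta\E|g(X)-V(\theta)|,\qquad R^*=\inf_gR(g).
\]
The infimum is over all measurable functions of the data. The \emph{noise scale}, the \emph{width} and the \emph{inherited width} are
\[
\bs_s=V_s(\sigma),\qquad w_s=\E V_s(\sigma Z),\qquad
m_{sa}=\E Q_{sa}(\sigma Z)=\sum_{s'}P(s'|s,a)w_{s'}.
\]
None of them depends on $\theta$ or on the data. We will often use that $\sum_{s'}P(s'|s,a)\bs_{s'}\le\bs_s$.

\begin{lemma}\label{l:basic}
The functions $z\mapsto V_s(\sigma z)$ and $z\mapsto Q_{sa}(\sigma z)$ are convex and $\bs_s$-Lipschitz, and $0\le m_{sa}\le w_s\le h_s\beta\bs_s$. The maximum backup $V(X)$ has error between $w$ and $w+2\bs$.
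\end{lemma}

\subsection{Power Mean}
\begin{definition}
For a real vector $y$, a positive probability vector $\omega$ and $p,\lambda>0$, let
\[
\mathrm M^{[p]}(y,\omega)=\Big(\sum_a\omega_a(y_a)_+^p\Big)^{1/p},
\qquad \lse_\lambda(y)=\frac1\lambda\log\sum_ae^{\lambda y_a}.
\]
\end{definition}

\begin{lemma}\label{l:power}
Let $M=\max_ay_a>0$ and $p=\lambda M$, and put $b_a=\lambda^{-1}\log(1/\omega_a)$. Then
\[
\max_a(y_a-b_a)\le\mathrm M^{[p]}(y,\omega)\le\lse_\lambda(y-b)+\frac{\max_ab_a^2}{2M}.
\]
\end{lemma}

\section{Calibrated Power Mean Backup}
The difference $w_s-m_{sa}$ is the overestimation created at $s$ beyond what action $a$ inherits. We set the greediness and the weights at $s$ to
\begin{equation}\label{e:cal}
\lambda_s=\min\Big\{\lambda\ge\frac1{\bs_s}:\ \sum_ae^{-\lambda(w_s+\bs_s-m_{sa})/2}\le1\Big\},
\qquad \omega_{sa}=\frac{e^{\lambda_sm_{sa}/2}}{\sum_{a'}e^{\lambda_sm_{sa'}/2}}.
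\end{equation}
The minimum exists because $w_s+\bs_s>m_{sa}$. Algorithm~\ref{a:backup} turns $\lambda_s$ into an exponent.

\begin{algorithm}[h]
\caption{Calibrated power mean backup}\label{a:backup}
\begin{algorithmic}[1]
\For{each node $s$, children before parents}
\State $\widehat Q_{sa}\gets X_{sa}+\sum_{s'}P(s'|s,a)\widehat V_{s'}$ for every action $a$
\State $c_s\gets(H^2\beta^2\bs_s-\max_a\widehat Q_{sa})_+$
\State $p_s\gets\lambda_s(\max_a\widehat Q_{sa}+c_s)$
\State $\widehat V_s\gets\mathrm M^{[p_s]}(\widehat Q_{s\cdot}+c_s,\ \omega_{s\cdot})-c_s$
\EndFor
\end{algorithmic}
\end{algorithm}

We always have $p_s\ge1$, and $\widehat V_s$ lies between the smallest and the largest action estimate. The offset $c_s$ is needed because a power mean requires positive values. It vanishes when the best estimate is large compared with the noise. If the actions at $s$ have equal counts and identically shaped and sampled subtrees, the weights are the visit fractions used in~\cite{dam20}. In general they differ.

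\section{Theoretical Analysis}
The main results are Theorems~\ref{t:main} and~\ref{t:phase}. We reach the first through an upper bound, Theorem~\ref{t:upper}, and a construction of indistinguishable rewards, Theorem~\ref{t:priors}.

The first lemma explains the factor $1/2$ in~\eqref{e:cal}. At this level of greediness, a soft maximum of noise is still close to the hard maximum.

\begin{lemma}\label{l:freeze}
Let $Y_a$ be at most $K$ independent variables, each a convex Lipschitz function of a standard Gaussian vector. Suppose that $\lambda>0$ and $u>\max_a\E Y_a$ satisfy
\[
\Pr(\max_aY_a>u)\le\tfrac12,\qquad\sum_ae^{-\lambda(u-\E Y_a)/2}\le1.
\]
Then $S=\sum_a\min\{1,e^{\lambda(Y_a-u)}\}$ has $\E S\le C\beta$.
\end{lemma}

\begin{theorem}[Upper Bound]\label{t:upper}
On every search tree, Algorithm~\ref{a:backup} satisfies
\[
R(\widehat V)\le\frac w2+CH\bs\log(2H\log K).
\]
\end{theorem}

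The recentered estimate $V(X)-w/2$ also has error about $w/2$, but it is not a mean of the action values. Theorem~\ref{t:upper} shows that restricting to power means loses nothing at this order.

For the lower bound, we plant true rewards in the places where noise would have been lucky. The next lemma hides one such planting.

\begin{lemma}\label{l:hide}
Let $z$ be a vector with $z_e\ge z_0>0$, let $0<\eta<1$, and put $\zeta=e^{-\eta^2z_0^2/2}$. Let $J$ be a random set of at most $r$ coordinates, independent of $Z$, with
\[
\Pr(G\subseteq J)\le A\exp\Big(-\sum_{e\in G}z_e^2/2\Big)\quad\text{for every nonempty }G.
\]
Then the laws of $Z$ and $Z+(1-\eta)z\one_J$ differ by at most $r\zeta+\sqrt{(2^rA+2r)\zeta}$ in $\|\cdot\|_1$.
\end{lemma}

This distance will be polynomially small in $K$, which is not enough below a wide chance node. We make it stretched-exponentially small by randomizing the number of plantings.

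\begin{lemma}\label{l:moments}
For every integer $k\ge1$ and $x\in(0,1]$, there are probability measures $\xi_0,\xi_1$ on $[0,1]$ with the same first $k$ moments, $\xi_0(\{0\})\ge1-k^2x$ and $\xi_1(\{x\})\ge1-k^2x$.
\end{lemma}

\begin{theorem}[Indistinguishable Rewards]\label{t:priors}
For every $h\ge1$ and $\epsilon\in(0,1)$, there are $c>0$ and $K_0$ with the following property. For $K\ge K_0$, every search tree of height at most $h$ admits priors $\Pi_0,\Pi_1$ on $\{0\le\theta\le\sqrt{h+2}\,\beta\sigma\}$ such that
\[
\Pi_0\big(V(\theta)>\epsilon\beta\bs\big)\le K^{-c},\qquad
\Pi_1\big(V(\theta)<w-\epsilon\beta\bs\big)\le K^{-c},
\]
and the induced laws $\mathsf P_0,\mathsf P_1$ of $X$ satisfy $\|\mathsf P_0-\mathsf P_1\|_1\le N\exp(-K^c)$.
\end{theorem}

\begin{theorem}[Optimality of the Power Mean]\label{t:main}
For every $H\ge1$ and $\epsilon\in(0,1)$, there are $c>0$ and $K_0$ such that, for $K\ge K_0$, every search tree with $N\le\exp(K^c)$ satisfies
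\[
\frac w2-\epsilon\beta\bs\ \le\ R^*\ \le\ R(\widehat V)\ \le\ \frac w2+\epsilon\beta\bs.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{t:upper}, since $\log\log K=o(\beta)$. For the lower bound, suppose that $V(\theta)\in[0,b]$ under two priors. Clipping an estimator to $[0,b]$ does not increase its error under either prior, and the two expectations of the clipped estimator differ by at most $b\|\mathsf P_0-\mathsf P_1\|_1$. Hence
\begin{equation}\label{e:lecam}
2R^*\ge\E_{\Pi_1}V-\E_{\Pi_0}V-b\|\mathsf P_0-\mathsf P_1\|_1.
\end{equation}
Take the priors of Theorem~\ref{t:priors} for $(H,\epsilon/2)$, with $b=\sqrt{H+2}\,\beta\bs$, and let $c$ be half of the constant given there. Since $w\le H\beta\bs$, the right side of~\eqref{e:lecam} is at least $w-\epsilon\beta\bs-o(\beta\bs)$, uniformly over the trees considered.
\end{proof}

Suppose that $w$ is at least a fixed multiple of $\beta\bs$, as in the examples below. Then $R(\widehat V)/R^*\to1$, and the maximum backup needs asymptotically four times as many visits to reach the same worst-case error. The calibration at $s$ depends only on the subtree of $s$, so Theorem~\ref{t:main} applies at every node of the same run.

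For larger trees, optimality fails. Let $T_{K,B}$ be the tree whose root has one action with $B$ equally likely children, each having $K$ terminal actions, and in which all $\sigma_e=1$. Here $\bs=2$ and $w=(1+o(1))\beta$.

\begin{theorem}[Beyond the Size Threshold]\label{t:phase}
Fix $\rho\in(0,1/2]$ and let $B=\lceil\exp(K^\rho)\rceil$. On $T_{K,B}$, as $K\to\infty$,
\[
R^*\le\big(\sqrt{1-\rho}-\sqrt\rho+o(1)\big)\frac w2,
\]
and equality holds if $\rho\le1/5$.
\end{theorem}

Thus the constant $c$ in Theorem~\ref{t:main} must tend to zero with $\epsilon$. We do not determine the optimal constant for $1/5<\rho<1/2$.

\section{Examples}
\subsection{Equal Visit Counts}
Suppose that every node has $K$ actions, every branch has $H$ nodes, and $\sigma_e=n^{-1/2}$. The transition probabilities are arbitrary and there is no discount. Choosing the largest immediate noise at each step gives $w_s\ge(1-o(1))h_s\beta/\sqrt n$. Jensen's inequality at the chance nodes gives $\E e^{tV_s(\sigma Z)}\le(Ke^{t^2/(2n)})^{h_s}$ for $t>0$, and hence $w_s\le h_s\beta/\sqrt n$. For fixed $H$ and $\log N=K^{o(1)}$, we obtain
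\[
R^*=(1+o(1))H\sqrt{\frac{\log K}{2n}},\qquad
p_s=(1+o(1))\sqrt{2n\log K}\,\big(\max_a\widehat Q_{sa}+c_s\big).
\]
The calibrated exponent is therefore $\sqrt{2\log K}$ times the signal-to-noise ratio of the best action.

\subsection{Deep Trees with Few Actions}
A deterministic subtree of depth $D$, with $A$ actions per step and noisy payoffs only at its leaves, is equivalent to one node with $K=A^D$ actions. The theorems therefore also cover binary trees of growing depth, provided that chance moves and noisy rewards occur in a bounded number of layers. In these terms, improving on the power mean by a constant factor requires a tree whose size is doubly exponential in $D$.

\section{Conclusion}
On a search tree with many actions, half of the worst-case error of the maximum backup can be removed, and no more unless the tree is stretched-exponentially large. A power mean with exponents calibrated to the widths of the subtrees attains this limit.

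The lower bound is asymptotic at fixed depth, and we have not optimized its constants. Natural next steps are to treat growing depth, estimated transitions, and visit counts chosen from the data.

\appendix
\section{Appendix}
We use the following standard facts.
\begin{itemize}
\item \emph{Gaussian concentration.} If $f$ is $\ell$-Lipschitz, then $\E e^{t(f(Z)-\E f(Z))}\le e^{t^2\ell^2/2}$ for all real $t$. In particular, the variance of $f(Z)$ is at most $\ell^2$.
\item \emph{Chernoff bounds.} A sum $S$ of independent $[0,1]$ variables satisfies $\Pr(S\ge t)\le(e\E S/t)^t$ for $t>0$, and $\Pr(S\le\E S/2)\le e^{-\E S/8}$. The first bound gives $\Pr(S\ge t)\le2^{-t}$ for $t\ge6\E S$, and so $\|S\|_{L^r}\le C(\E S+r)$ for $r\ge1$.
\item \emph{Ehrhard's inequality}~\cite{ehrhard}. If $f$ is convex, then $t\mapsto\Phi^{-1}(\Pr(f(Z)\le t))$ is concave, where $\Phi$ is the normal distribution function. Equivalently, $f(Z)$ has the law of a convex nondecreasing function of one standard normal variable.
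\item \emph{The von Bahr--Esseen inequality}~\cite{bahr}. Martingale differences $d_i$ satisfy $\E|\sum_id_i|^\gamma\le2\sum_i\E|d_i|^\gamma$ for $1\le\gamma\le2$.
\end{itemize}

\subsection{The Upper Bound}
\begin{proof}[Proof of Lemma~\ref{l:basic}]
Both functions are maxima of linear forms, one per strategy, whose coefficient vectors have $\ell_1$ norm at most $\bs_s$. This gives convexity, the Lipschitz bound and $0\le m_{sa}\le w_s$. By Gaussian concentration,
\begin{equation}\label{e:mgf}
w_s\le\lse_t(m_{s\cdot})+t\bs_s^2/2\qquad(t>0).
\end{equation}
Taking $t=\beta/\bs_s$ gives $w_s\le\max_am_{sa}+\beta\bs_s$, and induction gives $w_s\le h_s\beta\bs_s$.

Let $G$ be the noise collected by a strategy that is optimal for $\theta$. It is a centered Gaussian variable with standard deviation at most $\bs$, and
\begin{equation}\label{e:max}
G\le V(X)-V(\theta)\le V(\sigma Z).
\end{equation}
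So the error is at most $w+\E|G|+\E(V(\sigma Z)-w)_+\le w+2\bs$. At $\theta=0$ it is at least $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:power}]
If $y_a\ge0$, the power mean is at least $y_ae^{-b_a/M}\ge y_a-b_a$. If $y_a<0$, the same lower bound is trivial. For the upper bound, let $\delta=M-\lse_\lambda(y-b)$, which lies in $[0,\max_ab_a]$. Since $(y_a)_+\le Me^{(y_a-M)/M}$, the power mean is at most $Me^{-\delta/M}\le M-\delta+\delta^2/(2M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:freeze}]
Let $q_a=\Pr(Y_a>u)$ and $g_a=u-\E Y_a$. By independence, $\sum_aq_a\le\log2$. Fix $a$ and write $Y_a=\psi(Z_1)$ in law, with $\psi$ convex and nondecreasing. Jensen's inequality gives $\psi(0)\le u-g_a$. If $\psi$ is constant, the $a$th term of $S$ is $e^{-\lambda g_a}$.

Otherwise there is $z>0$ with $\psi(z)=u$, and $q_a=\Pr(Z_1>z)$. Put $b=\min\{\lambda g_a/z,\,z\}$. Convexity gives $\lambda(\psi(t)-u)\le b(t-z)$ on $[0,z]$, and
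\[
\E e^{b(Z_1-z)}=e^{b^2/2-bz}\le e^{-bz/2}=\max\{e^{-\lambda g_a/2},e^{-z^2/2}\}.
\]
Splitting into $Z_1<0$, $0\le Z_1\le z$ and $Z_1>z$, the $a$th term has expectation at most $2e^{-\lambda g_a/2}+e^{-z^2/2}+q_a$. Finally, $e^{-z^2/2}\le1/K$ if $z\ge\beta$, and $e^{-z^2/2}\le C\beta q_a$ otherwise. Sum over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
\emph{Step 1: reduction to a soft value.}
Let $n_s=\lse_{\lambda_s}(m_{s\cdot}/2)$. By~\eqref{e:cal}, $n_s\le(w_s+\bs_s)/2$, with equality unless $\lambda_s=1/\bs_s$. In that case, \eqref{e:mgf} with $t=\lambda_s/2$ gives $w_s\le2n_s+\bs_s/4$. Thus $|n_s-w_s/2|\le\bs_s/2$ always.

Apply Lemma~\ref{l:power} to $\widehat Q_{s\cdot}+c_s$. Here $M\ge H^2\beta^2\bs_s$ and $b_a=n_s-m_{sa}/2\in[0,H\beta\bs_s]$, so
\[
\max_a\Big(\widehat Q_{sa}+\frac{m_{sa}}2\Big)-\bs_s
\le\widehat V_s+\frac{w_s}2
\le\lse_{\lambda_s}\Big(\widehat Q_{s\cdot}+\frac{m_{s\cdot}}2\Big)+\bs_s.
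\]
Let $\widetilde V_s$ follow the recursion of $V_s$ with $\lse_{\lambda_s}$ in place of the maximum. We have $\widehat Q_{sa}+m_{sa}/2=X_{sa}+\sum_{s'}P(s'|s,a)(\widehat V_{s'}+w_{s'}/2)$, so induction gives
\[
V(X)-H\bs\le\widehat V+w/2\le\widetilde V(X)+H\bs.
\]
The inequality $\lse_\lambda(x+y)\le\max_ax_a+\lse_\lambda(y)$ gives $\widetilde V(X)\le V(\theta)+\widetilde V(\sigma Z)$. Together with~\eqref{e:max}, this yields
\begin{equation}\label{e:reduce}
R(\widehat V)\le w/2+(H+1)\bs+\E\big(\widetilde V(\sigma Z)-w\big)_+.
\end{equation}

\emph{Step 2: a maximum with a floor.}
Define
\[
u_s=w_s+(2h_s-1)\bs_s,\qquad
Y_{sa}=\sigma_{sa}Z_{sa}+\sum_{s'}P(s'|s,a)F_{s'},\qquad
F_s=\max\{u_s,\max_aY_{sa}\}.
\]
The $Y_{sa}$ are convex and $\bs_s$-Lipschitz in $Z$, and independent for different $a$.

Write $A\preceq A'$ if $\E(A-x)_+\le\E(A'-x)_+$ for all $x$. This is the increasing convex order. It is preserved by nonnegative linear combinations and by maxima of independent variables. Also, $\max\{t,A\}\preceq A+\E(t-A)_+$ for every constant $t$. This is immediate for $x\ge t$, and for $x<t$ it follows from the equality of the means.

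We claim that $F_s\preceq V_s(\sigma Z)+2h_s\bs_s$. If this holds for the children of $s$, then
\begin{equation}\label{e:icx}
Y_{sa}\preceq Q_{sa}(\sigma Z)+2(h_s-1)\bs_s,\qquad
\max_aY_{sa}\preceq V_s(\sigma Z)+2(h_s-1)\bs_s.
\end{equation}
Hence $F_s\preceq\max\{w_s+\bs_s,V_s(\sigma Z)\}+2(h_s-1)\bs_s$. The claim follows because $\E(w_s+\bs_s-V_s(\sigma Z))_+\le2\bs_s$. At the root it gives
\begin{equation}\label{e:floor}
\E(F-w)_+\le(2H+1)\bs.
\end{equation}

\emph{Step 3: comparison of the two recursions.}
By~\eqref{e:icx}, $u_s-\E Y_{sa}\ge w_s+\bs_s-m_{sa}$ and $\E\max_aY_{sa}\le u_s-\bs_s$. Cantelli's inequality gives $\Pr(\max_aY_{sa}>u_s)\le1/2$. By~\eqref{e:cal}, Lemma~\ref{l:freeze} applies with $(u_s,\lambda_s)$. Let $S_s$ be the sum in that lemma. Pointwise, $\sum_ae^{\lambda_sY_{sa}}\le S_se^{\lambda_sF_s}$. Since $1/\lambda_s\le\bs_s$, induction gives $\widetilde V_s(\sigma Z)\le F_s+\Delta_s$, where
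\[
\Delta_s=\bs_s(\log S_s)_++\max_a\sum_{s'}P(s'|s,a)\Delta_{s'}.
\]
Take $r=H\log K$. Then $\|S_s\|_{L^r}\le Cr$. From $(\log S)_+\le\log r+S/r$ we get $\|(\log S_s)_+\|_{L^r}\le C\log(2r)$. A maximum of $K$ variables has $L^r$ norm at most $K^{1/r}=e^{1/H}$ times the largest of their norms. By induction,
\[
\|\Delta_s\|_{L^r}\le Ce^{h_s/H}h_s\bs_s\log(2r).
\]
Combine this with~\eqref{e:reduce} and~\eqref{e:floor}.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Lemma~\ref{l:hide}]
Let $\Lambda_e=\exp((1-\eta)z_eZ_e-(1-\eta)^2z_e^2/2)$ and $\Lambda'_e=\Lambda_e\one\{Z_e\le z_e\}$. Then $1-\zeta\le\E\Lambda'_e\le1$ and $\Lambda'_e\le e^{(1-\eta^2)z_e^2/2}$. The likelihood ratio of the two laws is $\Lambda=\E_J\prod_{e\in J}\Lambda_e$. Define $\Lambda'$ in the same way from the $\Lambda'_e$. Then $\Lambda'\le\Lambda$ and $\E\Lambda'\ge1-r\zeta$. With $J'$ an independent copy of $J$,
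\[
\E(\Lambda')^2\le\E\prod_{e\in J\cap J'}e^{(1-\eta^2)z_e^2/2}
\le1+\E\sum_{\emptyset\ne G\subseteq J}A\prod_{e\in G}e^{-\eta^2z_e^2/2}
\le1+2^rA\zeta.
\]
Now use $\E|\Lambda-1|\le\E(\Lambda-\Lambda')+(\E(\Lambda'-1)^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:moments}]
Markov's inequality states that $\|f'\|_\infty\le2k^2\|f\|_\infty$ on $[0,1]$ for polynomials $f$ of degree at most $k$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ with $\|\nu\|_1\le2k^2x$ and $f(x)-f(0)=\int f\,d\nu$ for all such $f$. Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $m\le k^2x$. Set $\xi_0=(\delta_0+\nu^+)/(1+m)$ and $\xi_1=(\delta_x+\nu^-)/(1+m)$.
\end{proof}

We use this lemma as follows. If a family of data laws is a polynomial $\sum_jt^j\mathsf A_j$ in $t\in[0,1]$, then its mixtures over $t\sim\xi_0$ and $t\sim\xi_1$ differ by at most
\begin{equation}\label{e:tail}
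\sum_{j>k}\|\mathsf A_j\|_1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:priors}]
Multiply $\theta_e$, $X_e$ and $\sigma_e$ by the product of the coefficients $P$ on the path from the root to $e$. This reduces the theorem to trees with $P\equiv1$, in which the values of the children of an edge are added. We prove it for these trees by induction on $h$, and we normalize $\bs=1$.

Let $\eta=\epsilon/(8h^2)$, and let $c'$ be the constant for $(h-1,\eta)$. If $h=1$, there are no children and we take $c'=1$. Choose $\tau\le\min\{\eta^2,c'\eta\}/(h+3)$ with $1/\tau$ a positive integer, and put $r=h\tau^{-h}$. Below, $K$ is large in terms of $h$ and $\epsilon$ only.

\emph{Step 1: the core.}
Call a child $s'$ of $s$ \emph{heavy} if $\bs_{s'}>\tau\bs_s$, and \emph{light} otherwise. An edge has at most $1/\tau$ heavy children. The \emph{core} $\mathcal C$ consists of the edges of all nodes reachable from the root through heavy children. Then $|\mathcal C|\le h(K/\tau)^h\le K^{h+1}$, and a strategy uses at most $r$ core edges. For $e\in\mathcal C$, let $\ell_e(x)$ be the sum of $V_{s'}(x)$ over the light children of $e$, and let $b_e=\E\ell_e(\sigma Z)$. With $\pi$ ranging over the core parts of strategies, we have
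\[
V(x)=\max_\pi\sum_{e\in\pi}(x_e+\ell_e(x)),\qquad\text{and we define}\qquad
U(x)=\max_\pi\sum_{e\in\pi}(x_e+b_e).
\]
The scales $\bs_s$ of the nodes that a strategy reaches at a given depth sum to at most $1$. Consequently,
\begin{equation}\label{e:sum}
\sum_{(s,a)\in\pi}\bs_s\le h,\qquad\text{and also}\qquad\sum_{e\in\pi}\sigma_e\le1.
\end{equation}

For $e=(s,a)$, the squared Lipschitz constant of $z\mapsto\ell_e(\sigma z)$ is at most $\sum_{s'\text{ light}}\bs_{s'}^2\le\tau\bs_s^2$. So $\ell_e(\sigma Z)>b_e+\eta\beta\bs_s$ has probability at most $K^{-\eta^2/\tau}\le K^{-h-3}$. Moreover, $V(\sigma Z)\ge w-\eta\beta$ except with probability $K^{-\eta^2}$. By a union bound and~\eqref{e:sum}, with probability at least $1/2$,
\begin{equation}\label{e:good}
U(\sigma Z)\ge w-(h+1)\eta\beta\qquad\text{and}\qquad\max_{e\in\mathcal C}Z_e\le\sqrt{h+2}\,\beta.
\end{equation}

\emph{Step 2: a planting distribution.}
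On the event~\eqref{e:good}, take $\pi$ attaining $U(\sigma Z)$, and let $J=\{e\in\pi:Z_e\ge\eta\beta\}$. Round $Z_e$ down to a multiple of $\eta\beta$ on $J$, and replace it by zero elsewhere. This lowers the value of $\pi$ by at most $\eta\beta$.

There are $m=\lfloor\sqrt{h+2}/\eta\rfloor$ possible rounded values. Assign one of them, $z_e$, to each core edge, independently and uniformly. With probability at least $m^{-r}$, the assignment agrees with the rounding on $J$. Hence we can fix an assignment $z$ such that, with probability at least $\kappa=m^{-r}/2$ over $Z$, some $J\subseteq\mathcal C$ satisfies
\[
|J|\le r,\qquad Z_e\ge z_e\ \text{ for all }e\in J,\qquad U(\sigma z\one_J)\ge w-(h+2)\eta\beta.
\]
Let $\nu$ be the law of the first such set in a fixed order, conditioned on its existence. The event $G\subseteq J$ forces $Z_e\ge z_e$ on $G$, so
\begin{equation}\label{e:spread}
\nu(G\subseteq J)\le\kappa^{-1}\exp\Big(-\sum_{e\in G}z_e^2/2\Big).
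\end{equation}
Put $\theta^J=(1-\eta)\sigma z\one_J$. Since $z_e\le\sqrt{h+2}\,\beta$, every $J$ in the support of $\nu$ satisfies
\begin{equation}\label{e:value}
U(\theta^J)\ge w-2(h+2)\eta\beta.
\end{equation}

\emph{Step 3: many disjoint plantings.}
Let $\delta=\eta^4/(r+3)$ and $n=\lfloor K^\delta\rfloor$. Assign the core edges independently and uniformly to classes $\mathcal C_1,\dots,\mathcal C_n$. The variable $M_i=\E_{J\sim\nu}[n^{|J|}\one\{J\subseteq\mathcal C_i\}]$ has mean $1$. By~\eqref{e:spread} and $z_e\ge\eta\beta$,
\[
\E M_i^2=\E_{\nu\otimes\nu}n^{|J\cap J'|}\le1+n^rr\kappa^{-1}K^{-\eta^2}=1+o(1/n).
\]
By Chebyshev's inequality and a union bound, we can fix a partition with all $M_i\ge1/2$. Then $\nu(J\subseteq\mathcal C_i)\ge n^{-r}/2$.

Let $\nu_i$ be $\nu$ conditioned on $J\subseteq\mathcal C_i$. It satisfies the hypothesis of Lemma~\ref{l:hide} with $A=2n^r/\kappa$ and $\zeta=K^{-\eta^4}$. Let $\mathsf N_i$ be the law of the data on $\mathcal C_i$ under zero rewards, and let $\mathsf N'_i$ be its law under $\theta^J$ with $J\sim\nu_i$. The lemma gives
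\[
\|\mathsf N'_i-\mathsf N_i\|_1=O(n^{r/2}K^{-\eta^4/2})\le1/n.
\]

\emph{Step 4: the priors on the core.}
Take $\xi_0,\xi_1$ from Lemma~\ref{l:moments} with $k=\lfloor n^{1/8}\rfloor$ and $x=n^{-1/2}$. Draw $t$ from $\xi_0$ under $\Pi_0$, and from $\xi_1$ under $\Pi_1$. Given $t$, each class $\mathcal C_i$ independently receives a planting $\theta^J$, $J\sim\nu_i$, with probability $t$, and zero rewards otherwise.

The data on the core have conditional law $\bigotimes_i(\mathsf N_i+t(\mathsf N'_i-\mathsf N_i))$. Its coefficient of $t^j$ has norm at most $\binom njn^{-j}\le1/j!$. By~\eqref{e:tail}, the two laws on the core differ by at most $2^{1-k}$. Under $\Pi_0$, all core rewards are zero except with probability $n^{-1/4}$. Under $\Pi_1$, some class is planted except with probability $n^{-1/4}+e^{-\sqrt n}$.

\emph{Step 5: the light subtrees.}
On the subtree of each light child of a core edge, use independently the corresponding prior from the induction hypothesis. These subtrees are disjoint, so
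\[
\|\mathsf P_0-\mathsf P_1\|_1\le2^{1-k}+(N-1)\exp(-K^{c'}).
\]
Call a light child \emph{exceptional} if its value violates the inductive bound. This has probability at most $K^{-c'}$. For a core edge $(s,a)$, the total scale of its exceptional children, divided by $\tau\bs_s$, is a sum of independent $[0,1]$ variables with total mean at most $K^{-c'}/\tau$. So this total scale exceeds $\eta\bs_s$ with probability at most
\[
(eK^{-c'}/\eta)^{\eta/\tau}\le K^{-h-2}.
\]
With probability at least $1-1/K$, it does so at no core edge.

Every light child has $0\le V_{s'}(\theta)\le2h\beta\bs_{s'}$ and $w_{s'}\le h\beta\bs_{s'}$. On the event just described, all core edges $e=(s,a)$ therefore satisfy
\[
\ell_e(\theta)\le(1+2h)\eta\beta\bs_s\quad\text{under }\Pi_0,\qquad
\ell_e(\theta)\ge b_e-(1+h)\eta\beta\bs_s\quad\text{under }\Pi_1.
\]
Now use~\eqref{e:sum}, \eqref{e:value} and the monotonicity of $U$. Except with probability $n^{-1/4}+e^{-\sqrt n}+1/K$, we have $V(\theta)\le h(1+2h)\eta\beta\le\epsilon\beta$ under $\Pi_0$, and
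\[
V(\theta)\ge w-(h^2+3h+4)\eta\beta\ge w-\epsilon\beta
\]
under $\Pi_1$. The theorem follows with $c=\min\{c',\delta/10\}$.
\end{proof}

\subsection{Beyond the Size Threshold}
Write $\alpha(\rho)=\sqrt{1-\rho}-\sqrt\rho$, and let $e_j$ denote the $j$th elementary symmetric polynomial.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:phase}]
Let $\rho\le1/5$ and $\gamma=\sqrt{1-\rho}/\alpha(\rho)$. Then $1<\gamma\le2$, and substitution gives
\[
1+\gamma(2\rho-1)+\gamma(\gamma-1)\alpha(\rho)^2=\rho.
\]
Fix $0<\alpha'<\alpha(\rho)$. By continuity, there is $\rho'\in(\rho,1/2)$ with
\begin{equation}\label{e:exponent}
1+\gamma(2\rho'-1)+\gamma(\gamma-1)\alpha'^2<\rho.
\end{equation}
Put $\mu=\alpha'\beta$ and $q=K^{2\rho'-1}$. Apply Lemma~\ref{l:moments} with $k=\lceil2K^\rho\rceil$ and $x=K^{-\rho-\rho'}$. The root reward is zero. Independently at each child, draw $t\sim\xi_i$, and give each action reward $\mu$ with probability $tq$ and zero otherwise. Call this prior $\Pi_i$. Since $k^2x\to0$ and $Kxq\to\infty$, we have $\E_{\Pi_0}V=o(\mu)$ and $\E_{\Pi_1}V=(1-o(1))\mu$.

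At one child, the likelihood ratio with respect to pure noise is $\prod_a(1+ty_a)$, where $y_a=q(e^{\mu Z_a-\mu^2/2}-1)$. By~\eqref{e:exponent},
\[
K\E|y_1|^\gamma\le2Kq^\gamma K^{\gamma(\gamma-1)\alpha'^2}=o(K^\rho).
\]
The terms of $e_j(y)=\sum_ay_ae_{j-1}(y_1,\dots,y_{a-1})$ are martingale differences. Induction with the von Bahr--Esseen inequality gives
\[
\E|e_j(y)|^\gamma\le\binom Kj(2\E|y_1|^\gamma)^j\le\big(2eK\E|y_1|^\gamma/j\big)^j.
\]
For large $K$, this implies $\E|e_j(y)|\le2^{-j}$ for all $j>k$. By~\eqref{e:tail}, $\|\mathsf P_0-\mathsf P_1\|_1\le B2^{-k}\to0$. Then~\eqref{e:lecam} gives $R^*\ge(1-o(1))\alpha'\beta/2$. Let $\alpha'\uparrow\alpha(\rho)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:phase}]
Fix $0<\rho'<\rho$. Put $L=\log K$, $\varsigma=\sqrt{1+\beta^{-2}}$ and $\mu=\varsigma\alpha(\rho')\beta$. For one child, with $\theta^*=\max_a\theta_a$, we construct an estimator $g$ such that, uniformly in $\theta$,
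\begin{equation}\label{e:target}
|\E g-\theta^*|\le\mu/2+O(1),\qquad\operatorname{Var}g\le\exp(K^{\rho'+o(1)}).
\end{equation}
Averaging over the $B$ children and adding the root observation then gives error $\mu/2+O(1)$. The theorem follows as $\rho'\uparrow\rho$. The construction is randomized, but taking its conditional expectation given $X$ cannot increase the error.

Let $Z'$ be an independent standard Gaussian vector. Then $X'=X+Z'/\beta$ and $X''=X-\beta Z'$ are independent, with mean $\theta$ and coordinate variances $\varsigma^2$ and $v=1+\beta^2$.

\emph{Step 1: a smooth step function.}
Let $m=\lceil2L\rceil$. The probability density proportional to $(\sin(2ey)/(2ey))^{2m}$ has mass $O(e^{-2m})$ outside $[-1/2,1/2]$. Its Fourier transform is supported in $[-\Omega,\Omega]$, where $\Omega=4em$. Let $\chi$ be its distribution function, shifted to be centered at $\mu+1/2$. Then
\[
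\chi\le K^{-2}\ \text{ on }(-\infty,\mu],\qquad\chi\ge1-K^{-2}\ \text{ on }[\mu+1,\infty).
\]
Fourier inversion gives $\|\chi^{(j)}\|_\infty\le\Omega^j$. Hence $\varphi=\sum_{j\ge0}(-v/2)^j\chi^{(2j)}/j!$ is bounded by $e^{O(L^3)}$. Expanding in Taylor series, which converge absolutely, gives $\E\varphi(y+\sqrt vZ_1)=\chi(y)$.

The product $A_u=\prod_a(1-\chi(\theta_a-u))$ lies in $[0,1]$. It is at least $1-1/K$ for $u\ge\theta^*$, and at most $K^{-2}$ for $u\le\theta^*-\mu-1$.

\emph{Step 2: a polynomial for sparse thresholds.}
Let $D=K^{2\rho'}L^7$, $W=\lceil6(D+1)\rceil$ and $k=\lceil L\sqrt W\rceil$. With $\mathcal T_k$ the Chebyshev polynomial, define
\[
f(j)=\mathcal T_k\Big(\frac{W+1-2j}{W-1}\Big)\Big/\mathcal T_k\Big(\frac{W+1}{W-1}\Big).
\]
The denominator is at least $\frac12e^{2k/\sqrt W}$, so $f(0)=1$ and $|f|\le2K^{-2}$ on $[1,W]$. Write $f(j)=\sum_{i\le k}f_i\binom ji$. Since $k\le W$, the finite differences satisfy $|f_i|\le2^i$. The multilinear polynomial $\tilde f=\sum_if_ie_i$ equals $f(\sum_ay_a)$ on $\{0,1\}^K$, and
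\begin{equation}\label{e:growth}
|\tilde f(y)|\le2(2Kb)^k\qquad\text{if }\|y\|_\infty\le b\text{ and }b\ge1.
\end{equation}
Let $\widehat A_u=\tilde f((\varphi(X''_a-u))_a)$. By multilinearity, $\E\widehat A_u=\E f(S_u)$, where $S_u$ is a sum of independent Bernoulli variables with means $\chi(\theta_a-u)$. Note that $A_u=\Pr(S_u=0)$.

Call $u$ \emph{sparse} if fewer than $D$ means are at least $u+\mu$. Then $\E S_u\le D+1$, and so
\[
|\E\widehat A_u-A_u|\le2K^{-2}+2(2K)^k2^{-W}\le1/K.
\]
For every $u$, sparse or not, \eqref{e:growth} bounds this difference by $\exp(O(K^{\rho'}L^{11/2}))$.

\emph{Step 3: a test for the other thresholds.}
Let $d=K^{\rho'}L^6$. Let $I_u$ be the indicator that at most $d$ coordinates of $X'$ exceed $u+\varsigma\beta\sqrt{1-\rho'}$. If $u\ge\theta^*$, the expected number of exceedances is at most $K^{\rho'}$, so $\E I_u\ge1-L^{-6}$. If $u$ is not sparse, the expected number is at least $D\Pr(Z_1>\sqrt{\rho'}\beta)\ge2d$, so $\E I_u\le e^{-d/4}$. With Step 2, for all $u$ and large $K$,
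\begin{equation}\label{e:kill}
|\E\widehat A_u-A_u|\,(\E I_u)^{1/2}\le1/K.
\end{equation}

\emph{Step 4: integration over thresholds.}
Let $M=\max_aX'_a$, so that $\Pr(|M-\theta^*|>t)\le(K+1)e^{-t^2/4}$. Define
\[
g=\frac\mu2+M+L-\int_{M-L}^{M+L}I_u\widehat A_u\,du.
\]
By~\eqref{e:growth}, $|g-M|\le e^{O(kL^3)}$, which gives the variance bound in~\eqref{e:target}.

Let $g_0$ be the same expression with $A_u$ in place of $\widehat A_u$. By the independence of $X'$ and $X''$, the Cauchy--Schwarz inequality and~\eqref{e:kill},
\[
|\E g-\E g_0|\le\frac1K\int_\R\Pr(|u-M|\le L)^{1/2}\,du=O(L/K).
\]
Since $|g_0-M|\le L+\mu/2$, the event $|M-\theta^*|>L/2$ contributes $o(1)$ to $\E(g_0-\theta^*)$. Outside this event,
\[
g_0-\theta^*=\frac\mu2+\int_{\theta^*}^{M+L}(1-I_uA_u)\,du-\int_{M-L}^{\theta^*}I_uA_u\,du.
\]
The first integral is nonnegative and contributes at most $2L(L^{-6}+1/K)$ in expectation. The second lies in $[0,\mu+1+2L/K^2]$. This proves the bias bound in~\eqref{e:target}.
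\end{proof}

\end{document}
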